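# The Exact Sample Complexity of Typical Cascades

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many random cascades must be observed before their Jaccard median can be trusted? Mehmood, Bonchi and García-Soriano showed that the number does not depend on the size of the network, provided that the accuracy sought is no finer than the optimal cost. Carmel and Krauthgamer recently removed this condition: $O(\alpha^{-2}\delta^{-1})$ samples give a $(1+\alpha)$-approximation with probability $1-\delta$.

We determine the number of samples including its leading constant. Uniformly over $\alpha>0$ and $\delta\le 1/5$, it is asymptotically the number of tosses needed to find the likelier side of *a single coin* with odds $1+\alpha$. The empirical median attains this number, and no estimator does better. The proof rests on a quantile inequality for correlated Gaussians.

We also treat unstable sources, whose optimal expected similarity $\sigma$ is small. Approximating the similarity within a factor $1-\alpha$ takes $\Theta(\log(1/(\sigma\delta))/(\sigma\alpha^2))$ samples, whereas earlier size-independent bounds were quadratic in $1/\sigma$.

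**Keywords:** typical cascade; Jaccard median; sample complexity; Ehrhard's inequality

## 1. INTRODUCTION

A contagion that starts at a node of a probabilistic graph reaches a random set of nodes. Mehmood, Bonchi and García-Soriano [13] summarize this random set by its *typical cascade*, the set whose expected Jaccard distance to it is smallest. They estimate it by sampling $\ell$ cascades and taking their Jaccard median. Since there are exponentially many candidate medians, the concern is overfitting.

**Known guarantees.** Let $\epsilon^*$ be the optimal expected distance. The main theorem of [13] (their Theorem 2) states that, for $\delta\ge e^{-\ell/10}$, the empirical median has approximation ratio

$$1+O\Big(\epsilon^*+\sqrt{\log(\ell/\delta)/\ell}\Big) \tag{1}$$

with probability $1-\delta$. This bound does not tend to 1 as $\ell$ grows. The best later bound we know is that of Carmel and Krauthgamer [3, Corollary 1.2], which gives ratio $1+O(1/\sqrt{\delta\ell})$. For constant $\delta$, this order is optimal in the worst case.

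**Problem studied.** We ask how much the exponential number of candidates really costs. The benchmark is an instance with only two serious candidates.

**Example 1.** *Take a graph with one arc $(v_1,v_2)$, of probability $p$ or $1-p$, where $p<1/2$. The typical cascade of $v_1$ is $\{v_1\}$ in the first case and $\{v_1,v_2\}$ in the second. Confusing them multiplies the cost by $(1-p)/p$. To do better from samples, one must find the likelier side of a coin.*

**Paper contributions.** We prove that this example is asymptotically the hardest one.

- Let $m$ be the number of tosses that the coin requires for ratio $1+\alpha$ and failure probability $\delta\le1/5$. Then $(1+o(1))m$ samples suffice for every distribution over sets (Theorem 2), and $m$ are necessary (Theorem 1).
- For fixed $\delta\le 1/5$, this replaces (1) by
$$1+\frac{2z_\delta+o(1)}{\sqrt\ell},$$
where $z_\delta$ is the upper $\delta$-quantile of the standard normal law. No estimator has a smaller constant.
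- For all $\ell$ and $\alpha$, the ratio exceeds $1+\alpha$ with probability at most $10\big(2\sqrt{1+\alpha}/(2+\alpha)\big)^\ell$. The base of this exponential is optimal.
- For unstable sources, we find the sample complexity of approximating the expected *similarity*, with its leading constant as $\epsilon^*\to1$ (Theorem 3).

**Roadmap.** Section 2 sets up the problem and gives the lower bound. Section 3 proves the main theorem, and Section 4 treats unstable sources. Sections 5 and 6 discuss earlier work and open questions. The lemmas are proved in the appendix.

## 2. THE SAMPLE COMPLEXITY PROBLEM

### 2.1 Preliminaries

The Jaccard distance is $d_J(A,B)=1-|A\cap B|/|A\cup B|$, with $d_J(\emptyset,\emptyset)=0$. As in [13], let $\mathcal C$ be any distribution over non-empty subsets of $[n]$. Given independent samples $S_1,\dots,S_\ell$ from $\mathcal C$, put

$$\rho(Y)=\mathop{\mathbb E}_{C\sim\mathcal C}d_J(Y,C),\qquad \widetilde\rho(Y)=\frac1\ell\sum_{j=1}^\ell d_J(Y,S_j).$$

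Fix a minimizer $M^*$ of $\rho$, and let $\epsilon^*=\rho(M^*)$. An *empirical median* is any minimizer of $\widetilde\rho$.

For a permutation $\pi$ of $[n]$, let $h_\pi(A)$ be the first element of $A$ in the order $\pi$, with $h_\pi(\emptyset)=0$. For uniform $\pi$, Broder's MinHash identity [1] reads

$$\Pr_\pi[h_\pi(A)\ne h_\pi(B)]=d_J(A,B). \tag{2}$$

Throughout, $x_+=\max(x,0)$. The variable $Z$ is standard normal, $\Phi$ is its distribution function, $\bar\Phi=1-\Phi$, and $\bar\Phi(z_\delta)=\delta$.

### 2.2 Problem statement

An *estimator* is a possibly randomized rule that sees $n$ and the sample and outputs a set. Its running time is unrestricted.

**Problem 1 (Sample complexity).** *Find the least $\ell=\ell^*(\alpha,\delta)$ for which some estimator, for every $n$ and $\mathcal C$, outputs a set of cost at most $(1+\alpha)\epsilon^*$ with probability at least $1-\delta$.*

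Computing an empirical median is NP-hard [7], so our guarantee also covers approximate solutions. Let $\Delta(Y)=\widetilde\rho(Y)-\min_X\widetilde\rho(X)$. Call the sample *$\alpha$-faithful* if

$$\rho(Y)\le(1+\alpha)\big(\epsilon^*+\Delta(Y)\big)\qquad\text{for all }Y\subseteq[n].$$

On such a sample, every empirical median is a $(1+\alpha)$-approximation.

### 2.3 A lower bound for Problem 1

Toss a coin with heads probability $p=1/(2+\alpha)$ a total of $\ell$ times. Let $\mathrm{err}_\ell(\alpha)$ be the probability that heads wins the majority, with ties broken fairly. Define

$$m(\alpha,\delta)=\min\{\ell\ge1:\mathrm{err}_\ell(\alpha)\le\delta\},\qquad I(\alpha)=\ln\frac{2+\alpha}{2\sqrt{1+\alpha}}.$$

Write $I=I(\alpha)$ and $x=\frac12\ln(1+\alpha)$, so that $I=\ln\cosh x$. If $R_\ell$ is a sum of $\ell$ independent uniform signs, then

$$\mathrm{err}_\ell(\alpha)=\frac12\sum_k\binom\ell k\min\{p^k(1-p)^{\ell-k},\,p^{\ell-k}(1-p)^k\}=\frac12e^{-\ell I}\,\mathbb E e^{-x|R_\ell|}. \tag{3}$$

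We have $\mathbb E|R_\ell|\le\sqrt\ell$ and $x=I+\ln(1+\sqrt{1-e^{-2I}})\le I+\sqrt{2I}$. Jensen's inequality therefore gives

$$\tfrac12\exp\big(-(\ell+\sqrt\ell)I-\sqrt{2\ell I}\big)\le \mathrm{err}_\ell(\alpha)\le\tfrac12e^{-\ell I}. \tag{4}$$

The lower bound is the standard two-point argument, arranged to lose nothing.

**Theorem 1.** *For $\alpha>0$ and $0<\delta<1/2$, we have $\ell^*(\alpha,\delta)\ge m(\alpha,\delta)$. This holds already for cascades in a star with one uncertain arc, for any $n\ge2$.*

*Proof.* Let node 1 be the source. Give the arcs to $2,\dots,n-1$ probability 1. Give the arc to $n$ probability $p$ or $1-p$, where $0<p<1/(2+\alpha)$. The cascade is $[n-1]$ or $[n]$, and the likelier of these sets costs $p/n$. Distinct subsets of $[n]$ are at distance at least $1/n$, so every other set costs at least $(1-p)/n>(1+\alpha)p/n$.

A successful estimator thus distinguishes the two cases. The average error of any test between them is at least the middle expression of (3). Letting $p\uparrow1/(2+\alpha)$ gives $\mathrm{err}_\ell(\alpha)\le\delta$. □

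## 3. SAMPLING AND A SINGLE COIN

Our main result matches Theorem 1.

**Theorem 2.** *The following hold for every $n$, $\mathcal C$ and $\alpha>0$.*

*(a) For every $\ell\ge1$, the sample is $\alpha$-faithful with probability at least $1-10e^{-\ell I(\alpha)}$.*

*(b) For every $\eta>0$ there is a number $L$, depending only on $\eta$, such that if $0<\delta\le1/5$ and*
$$\ell\ge(1+\eta)\,m(\alpha,\delta)+L,$$
*then the sample is $\alpha$-faithful with probability at least $1-\delta$.*

Hence $\ell^*(\alpha,\delta)/m(\alpha,\delta)\to1$ whenever $m(\alpha,\delta)\to\infty$ with $\delta\le1/5$. By the central limit theorem and by (4), respectively,

$$\ell^*\sim\frac{4z_\delta^2}{\alpha^2}\quad(\delta\le 1/5\text{ fixed},\ \alpha\to0),\qquad\quad \ell^*\sim\frac{\ln(1/\delta)}{I(\alpha)}\quad(\alpha\text{ fixed},\ \delta\to0).$$

The first formula gives the ratio announced in the introduction. Part (a) is explicit. For instance, with the 1000 samples used in the experiments of [13], an empirical median has ratio at most 1.23 with probability 0.95, on any graph.

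The proof first bounds the errors of all $2^n$ candidates by one weighted average over dependent coins (Lemma 1). When $\delta$ is small, it suffices to bound the expected overshoot of each coin (Lemma 2). This step loses a constant factor in the failure probability, which would change the leading constant when $\delta$ is fixed. For that case we prove a lossless Gaussian inequality (Lemma 3) and transfer it to the coins (Lemma 4). The four proofs are in Appendix A.

If $\epsilon^*=0$, then $\widetilde\rho=\rho$ and there is nothing to prove. Assume from now on that $\epsilon^*>0$.

**Lemma 1.** *There are finitely many functions $b_\omega:2^{[n]}\to\{0,1\}$ with $p_\omega=\mathbb E\,b_\omega(C)>0$, and weights $\nu_\omega>0$ of sum 1, all depending only on $\mathcal C$, with the following property. For $K\ge1$, set*

$$N_\omega=\sum_{j=1}^\ell b_\omega(S_j),\qquad W_\omega=\frac{\big(1-2p_\omega-K(1-2N_\omega/\ell)\big)_+}{p_\omega},\qquad H_K=\sum_\omega\nu_\omega W_\omega .$$

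*Then almost surely $\rho(Y)\le(1+H_K)\epsilon^*+K\Delta(Y)$ for all $Y$. In particular, the sample is $\alpha$-faithful if $K\le1+\alpha$ and $H_K\le\alpha$.*

**Lemma 2.** *Let $a>0$, $t=\ln(1+a)$, $K=(1+a)t/a$ and $w=\ell I(a)$. Then $1\le K\le1+a$, and*

$$\mathbb E(H_K-a)_+\le\frac{2(1+a)t}{e\,w\,(e^w-1)}.$$

**Lemma 3.** *Let $(G_\omega)$ be a finite centered Gaussian vector with variances $s_\omega^2\ge0$ and arbitrary correlations. Let $\nu_\omega\ge0$ have sum at most 1. For every $z\ge\sqrt{2/\pi}$,*

$$\Pr\Big[\sum_\omega\nu_\omega\Big(G_\omega-\frac z2(s_\omega^2-1)\Big)_+>z\Big]\le\bar\Phi(z).$$

A single coordinate of variance 1, which corresponds to Example 1, gives equality.

**Lemma 4.** *Let $z\ge\sqrt{2/\pi}$, $\ell>z^2$ and $K=(1-z/\sqrt\ell)^{-1}$. Then, with an absolute implied constant,*

$$\Pr\Big[H_K>\frac{2K}{\sqrt\ell}\big(z+3\ell^{-1/16}\big)\Big]\le\bar\Phi(z)+O(\ell^{-1/16}).$$

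*Proof of Theorem 2.* (a) Let $u=\ell I(\alpha)$. We may assume $u\ge\ln10$. Define $a<\alpha$ by

$$t=\ln(1+a)=\Big(1-\frac1{2u}\Big)\ln(1+\alpha).$$

Then $\alpha-a\ge(1+a)(\ln(1+\alpha)-t)\ge(1+a)t/(2u)$.

Concavity of $\tanh$ on $[0,\infty)$ gives $\ln\cosh(\lambda x)\ge\lambda^2\ln\cosh x$ for $\lambda\in[0,1]$. Hence $w=\ell I(a)\ge(1-\frac1{2u})^2u\ge u-1$. By Lemma 2 and Markov's inequality,

$$\Pr[H_K>\alpha]\le\frac{\mathbb E(H_K-a)_+}{\alpha-a}\le\frac{4u}{(u-1)(1-e^{1-u})}\,e^{-u}.$$

The last fraction decreases in $u$ and is below 10 at $u=\ln10$. Lemma 1 completes the proof of (a).

(b) Fix $y>z\ge\sqrt{2/\pi}$. For large $\ell$, the number $K$ of Lemma 4 satisfies $K\le1+2y/\sqrt\ell$ and $K(z+3\ell^{-1/16})\le y$. So, uniformly in $n$ and $\mathcal C$,

$$\Pr\big[\text{the sample is not }(2y/\sqrt\ell)\text{-faithful}\big]\le\bar\Phi(z)+o(1). \tag{5}$$

Suppose that (b) fails for some $\eta$. Then there is a sequence of instances with $\delta_j\le1/5$, $m_j=m(\alpha_j,\delta_j)$ and $\ell_j\ge(1+\eta)m_j+j$, whose failure probabilities exceed $\delta_j$. Put $u_j=\ell_jI(\alpha_j)$. Part (a), followed by (4) applied to $m_j$, gives

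$$u_j<\ln\frac{10}{\delta_j}\le\ln20+\Big(\frac1{1+\eta}+\frac1{\sqrt{\ell_j}}\Big)u_j+\sqrt{2u_j}.$$

Since $\ell_j\to\infty$, the sequence $u_j$ is bounded. The same display then shows that $\delta_j$ is bounded away from 0. It also follows that $\alpha_j\to0$, so $I(\alpha_j)\sim\alpha_j^2/8$. Pass to a subsequence along which

$$\delta_j\to\delta\in(0,1/5],\qquad \alpha_j\sqrt{m_j}\to2y_0,\qquad\alpha_j\sqrt{\ell_j}\to2y_1.$$

Here $y_1\ge\sqrt{1+\eta}\,y_0$.

For each fixed $m$, we have $\mathrm{err}_m(\alpha)\to1/2$ as $\alpha\to0$. Hence $m_j\to\infty$, and the central limit theorem gives $\mathrm{err}_{m_j}(\alpha_j)\to\bar\Phi(y_0)$. Therefore

$$\bar\Phi(y_0)\le\delta\le1/5<\bar\Phi\big(\sqrt{2/\pi}\big)=0.212\ldots$$

We can thus choose $z$ and $y$ with $\sqrt{2/\pi}<y_0<z<y<y_1$. Eventually $\alpha_j\ge2y/\sqrt{\ell_j}$, so by (5) the failure probabilities are at most $\bar\Phi(z)+o(1)$. As $\bar\Phi(z)<\delta$, this is a contradiction. □

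**Other metrics.** The proof uses only that $d_J$ is a non-negative combination of cut metrics. Theorem 2 therefore holds in every finite metric that embeds isometrically in $L_1$. It also holds for any fixed family of allowed candidates, with $\epsilon^*$ and $\Delta$ defined relative to that family.

**Approximate solvers.** A $(1+\beta)$-approximate empirical median has $\Delta(Y)\le\beta\min\widetilde\rho$, and this bound has expectation at most $\beta\epsilon^*$. The second part of Theorem 2 in [13] has $O(\beta\epsilon^*)$ in this place. That form can hold only with a constant depending on $\delta$.

To see this, let $\delta\le1/5$, let $\ell\ge 2$, and let $\mathcal C$ produce a large set $A$, except that with probability $\epsilon^*=2\delta/\ell$ it produces a fixed set disjoint from $A$. With probability above $\delta$, the sample contains exactly one exception. A subset of $A$ at distance $\beta/\ell$ from $A$ is then $(1+\beta)$-approximate on the sample, yet it costs at least $\beta\epsilon^*/(2\delta)$.

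## 4. UNSTABLE SOURCES

When $\epsilon^*$ is close to 1, every set has nearly optimal cost. The informative objective is then the similarity $J=1-\rho$, whose optimum is $\sigma=1-\epsilon^*$. Reaching similarity $(1-\alpha)\sigma$ means reaching cost ratio $1+\alpha\sigma/(1-\sigma)$. Any bound on the cost ratio that ignores $\epsilon^*$, including Theorem 2, therefore asks for order $1/(\sigma\alpha)^2$ samples. Far fewer are needed.

Let $\widetilde J=1-\widetilde\rho$ and $\psi(\alpha)=-\ln(1-\alpha)-\alpha$. For $0\le\alpha\le1/2$ we have $\alpha^2/2\le\psi(\alpha)\le\alpha^2$.

**Theorem 3.** *Let $0<\sigma\le1/2$, $0<\alpha\le1/4$ and $0<\delta\le1/5$, and put $u=\ell\sigma\psi(\alpha)$. For each $\eta>0$ there are $c_\eta,\sigma_\eta>0$, depending only on $\eta$, such that the following hold.*

*(a) If $\mathcal C$ has optimal similarity $\sigma$ and $u\ge(1+\eta)\ln(1/\sigma)+c_\eta\ln(1/\delta)$, then with probability at least $1-\delta$ every empirical median has similarity at least $(1-\alpha)\sigma$.*

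*(b) Any estimator with this guarantee for all distributions of optimal similarity $\sigma$ needs $u=\Omega(\ln(1/(\sigma\delta)))$. If $\sigma\le\sigma_\eta$, it needs $u\ge(1-\eta)\ln(1/\sigma)$.*

The sample complexity is thus $\Theta(\ln(1/(\sigma\delta))/(\sigma\alpha^2))$. For fixed $\delta$ and $\sigma\to0$, it is asymptotic to $\ln(1/\sigma)/(\sigma\psi(\alpha))$.

The upper bound uses a Chernoff estimate that holds for all candidates at once. Its proof, and that of part (b), are in Appendix B.

**Lemma 5.** *For every $\lambda>0$,*
$$\mathbb E\max_Y\,(1+\lambda)^{\ell\widetilde J(Y)}e^{-\lambda\ell J(Y)}\le2+\ell\lambda^2 .$$

*Proof of Theorem 3(a).* Define $\gamma$ by $(1-5\gamma)(1+\eta)=1$. Put $p=(1-\alpha)\sigma$, $\mu=(1-\gamma\alpha)\sigma$ and $\lambda=\mu/p-1\le2\alpha$. The function $D(x)=x\ln(x/p)-x+p$ is convex, with $D(\sigma)=\sigma\psi(\alpha)$ and $D'(\sigma)\le2\alpha$. Hence

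$$D(\mu)\ge\sigma\psi(\alpha)-2\gamma\alpha^2\sigma\ge(1-4\gamma)\sigma\psi(\alpha).$$

By Lemma 5 and Markov's inequality, the probability that some $Y$ has $J(Y)\le p$ and $\widetilde J(Y)\ge\mu$ is at most

$$(2+\ell\lambda^2)e^{-\ell D(\mu)}\le\Big(2+\frac{8u}\sigma\Big)e^{-(1-4\gamma)u}\le\frac8{\gamma\sigma}e^{-u/(1+\eta)}.$$

By the multiplicative Chernoff bound, $\Pr[\widetilde J(M^*)<\mu]\le e^{-\gamma^2u/2}$. Both probabilities are at most $\delta/2$ if $c_\eta$ is large enough. Outside these two events, every empirical median has $\widetilde J\ge\mu$, and hence $J>p$. □

Combining the two upper bounds gives a replacement for (1) at every level of stability.

**Corollary 1.** *Let $\delta\le1/5$ and $\ell\ge\ln(10/\delta)$. With probability at least $1-\delta$, every empirical median has cost at most*

$$\left(1+O\left(\sqrt{\frac{1-\epsilon^*}{\ell}\,\ln\frac1{(1-\epsilon^*)\delta}}\right)\right)\epsilon^* .$$

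*Proof.* If $\sigma>1/2$, apply Theorem 2(a) with $I(\alpha)=\ln(10/\delta)/\ell\le1$, so that $\alpha=O(\sqrt{I(\alpha)})$.

Otherwise $\epsilon^*\ge1/2$. Take $\alpha=c\sqrt{\ln(1/(\sigma\delta))/(\sigma\ell)}$ for a large constant $c$. If $\alpha\le1/4$, Theorem 3(a) bounds the excess cost by $\alpha\sigma$. If $\alpha>1/4$, the excess is at most $\sigma<4\alpha\sigma$. □

## 5. RELATED WORK

Chierichetti et al. [7] gave a polynomial-time approximation scheme for the Jaccard median of an explicit list of sets. Indyk [9] showed that a small sample suffices to compare two candidate medians in any metric.

Carmel and Krauthgamer [2] controlled all candidates together by working with cost differences, and reached the Jaccard metric by embedding it in $L_1$. Lemma 1 shares both ideas. Their bound depends logarithmically on $n$. In [3] they removed this dependence by passing to means in Hilbert space, a problem for which they show that the factor $1/\delta$ is unavoidable. A lower bound of order $\alpha^{-2}$ for sampled medians is recorded in [4]. These works do not determine the leading constant or the dependence on $\epsilon^*$.

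Kontorovich and Pinelis [10] used voting on biased coins to obtain exact lower bounds in agnostic learning. The rate in Theorem 3 has the form found by Li, Long and Srinivasan [12] for classes of bounded pseudo-dimension. Zhang [17] uses MinHash to construct surrogate losses for Jaccard prediction.

Several tools in the proofs are classical. The one-bit hash in Lemma 1 is Charikar's [5]. Lemma 3 starts from Ehrhard's convex rearrangement [8] (see also [16, Lemma 2.2]). It adapts Kwapień's argument [11] that the median of a convex function of a Gaussian vector is at most its mean. We apply that argument to a tail chosen according to $z$, and bound the tail mean with the formula of Rockafellar and Uryasev [14]. Lemma 4 uses Lindeberg's replacement method (see [6]).

## 6. CONCLUSIONS AND FUTURE WORK

For failure probability at most $1/5$, choosing among all subsets of a network takes asymptotically no more samples than choosing between two.

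Some restriction on $\delta$ is necessary in Theorem 2(b), since $m(\alpha,1/2)=1$ for every $\alpha$. Indeed, fix $\ell$ and take a star with many arcs of probability $1/3$ and far more arcs of probability 1. An empirical median contains every leaf seen in all samples. These form about a $3^{-\ell}$ fraction of the uncertain leaves, which keeps the ratio away from 1. We do not know the largest admissible $\delta$.

The lower bounds in Theorem 3(b) use general distributions over sets, which is the setting of (1). We leave open whether cascades in probabilistic graphs attain them in the whole parameter range.

## APPENDIX

## A. PROOFS DEFERRED FROM SECTION 3

### A.1 Proof of Lemma 1

Let $\omega=(\pi,\chi)$ be uniform, where $\pi$ is a permutation of $[n]$ and $\chi:\{0,\dots,n\}\to\{0,1\}$. Let $b_\omega(A)$ be the indicator of $\chi(h_\pi(A))\ne\chi(h_\pi(M^*))$. Then $b_\omega(M^*)=0$, and (2) gives $d_J(A,B)=2\,\mathbb E_\omega|b_\omega(A)-b_\omega(B)|$. Consequently $\epsilon^*=2\,\mathbb E_\omega p_\omega$, and

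$$\rho(Y)-\epsilon^*=2\,\mathbb E_\omega\, b_\omega(Y)(1-2p_\omega),\qquad \widetilde\rho(Y)-\widetilde\rho(M^*)=2\,\mathbb E_\omega\, b_\omega(Y)(1-2N_\omega/\ell).$$

Subtract $K$ times the second identity from the first. Since $b_\omega(Y)\in\{0,1\}$ and $\widetilde\rho(Y)-\widetilde\rho(M^*)\le\Delta(Y)$, we obtain

$$\rho(Y)-\epsilon^*-K\Delta(Y)\le2\,\mathbb E_\omega\big(1-2p_\omega-K(1-2N_\omega/\ell)\big)_+ .$$

If $p_\omega=0$, then $N_\omega=0$ almost surely, and the term is $(1-K)_+=0$. Discard these $\omega$ and put $\nu_\omega=p_\omega/\sum_{\omega'}p_{\omega'}$. The right side then equals $\epsilon^*H_K$. □

### A.2 Proof of Lemma 2

The bounds on $K$ follow from $a/(1+a)\le t\le a$. By convexity, it suffices to bound $\mathbb E(W_\omega-a)_+$ for each $\omega$. Drop the index, so that $N\sim\mathrm{Bin}(\ell,p)$ and

$$(W-a)_+=\frac{2K}{\ell p}(N-\ell q)_+,\qquad q=q(p)=\frac{K-1+(2+a)p}{2K}.$$

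The function $p\mapsto tq(p)-\ln(1+ap)$ is convex. Its derivative is $\frac{a(2+a)}{2(1+a)}-\frac a{1+ap}$, which vanishes at $p=1/(2+a)$. At that point $q=1/2$ and the function equals $I(a)$. So for every $p$,

$$\ell\ln(1+ap)\le t\ell q-w. \tag{6}$$

Put $\theta=\ell(q-p)$. Since $\ln(1+ap)\ge tp$, inequality (6) gives $t\theta\ge w>0$.

We claim that for all real $x$,

$$(x-\theta)_+\le\frac{x(e^{tx}-1)}{e\,t\theta\,(e^{t\theta}-1)}.$$

The right side is always non-negative. For $x>\theta$, the claim follows from $e^{tx}-1\ge e^{t(x-\theta)}(e^{t\theta}-1)$ and $e^{t(x-\theta)}\ge e\,t(x-\theta)$.

Apply the claim to the centered variable $x=N-\ell p$. Differentiating its moment generating function and using (6),

$$\mathbb E\,x(e^{tx}-1)=\ell pa(1-p)(1+ap)^{\ell-1}e^{-t\ell p}\le\ell pa\,e^{t\theta-w}.$$

Therefore

$$\mathbb E(W-a)_+\le\frac{2Ka\,e^{-w}}{e\,t\theta\,(1-e^{-t\theta})}\le\frac{2(1+a)t}{e\,w\,(e^w-1)}.\qquad\square$$

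### A.3 Proof of Lemma 3

Ehrhard's inequality [8] states that, for the standard Gaussian measure $\Gamma$ on $\mathbb R^d$, convex sets $A,B$ of positive measure, and $\lambda\in(0,1)$,

$$\Phi^{-1}\big(\Gamma(\lambda A+(1-\lambda)B)\big)\ge\lambda\,\Phi^{-1}(\Gamma(A))+(1-\lambda)\,\Phi^{-1}(\Gamma(B)).$$

Let $F$ be the sum in the lemma. Writing $G$ as a linear image of a standard Gaussian vector makes $F$ a convex function on $\mathbb R^d$. Define

$$g(y)=\min\{c:\Pr[F\le c]\ge\Phi(y)\}.$$

Then $g(Z)$ has the law of $F$, and our goal is to show $g(z)\le z$.

The set $\{F\le\lambda g(y)+(1-\lambda)g(y')\}$ contains $\lambda\{F\le g(y)\}+(1-\lambda)\{F\le g(y')\}$. By Ehrhard's inequality, its measure is at least $\Phi(\lambda y+(1-\lambda)y')$. Hence $g$ is convex.

Since $z\ge\sqrt{2/\pi}=\mathbb E[Z\mid Z>0]$, there is $\tau\ge0$ with $\mathbb E[Z\mid Z>\tau]=z$. By Jensen's inequality, for every real $c$,

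$$g(z)\le\mathbb E[g(Z)\mid Z>\tau]\le c+\frac{\mathbb E(F-c)_+}{\bar\Phi(\tau)}.$$

Let $f_s(y)=(sy-\frac z2(s^2-1))_+$, and choose $c=\sum_\omega\nu_\omega f_{s_\omega}(\tau)$. Subadditivity of the positive part gives

$$\mathbb E(F-c)_+\le\sum_\omega\nu_\omega\,\mathbb E\big(f_{s_\omega}(Z)-f_{s_\omega}(\tau)\big)_+.$$

As each $f_s$ is non-decreasing, it follows that

$$g(z)\le\sum_\omega\nu_\omega\,Q(s_\omega),\qquad\text{where }Q(s)=\mathbb E[f_s(Z)\mid Z>\tau].$$

It remains to prove $Q(s)\le z$ for all $s\ge0$. We have $Q(0)=z/2$. For $s>0$, write $f_s(y)=s(y-\kappa)_+$, where $\kappa=\frac z2(s-1/s)$ increases with $s$.

If $\kappa\le\tau$, then $f_s$ is affine on $[\tau,\infty)$, and so

$$Q(s)=sz-\tfrac z2(s^2-1)=z-\tfrac z2(s-1)^2\le z .$$

If $\kappa\ge\tau$, then $Q(s)=\mathbb Ef_s(Z)/\bar\Phi(\tau)$, and

$$\frac d{ds}\mathbb Ef_s(Z)=\mathbb E\big[(Z-zs)\mathbf 1_{Z>\kappa}\big]=\bar\Phi(\kappa)\Big(\mathbb E[Z-\kappa\mid Z>\kappa]-\frac z2\big(s+\tfrac1s\big)\Big).$$

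Given $Z>\kappa$, the density of $Z-\kappa$ on $(0,\infty)$ is proportional to $e^{-x^2/2}e^{-\kappa x}$. Its mean decreases in $\kappa$, so for $\kappa\ge0$ it is at most $\sqrt{2/\pi}\le z\le\frac z2(s+1/s)$. The derivative is therefore non-positive. Thus $Q$ does not increase beyond the point $\kappa=\tau$, where it is at most $z$. □

### A.4 Proof of Lemma 4

Let $\gamma=\ell^{-1/16}$. We may assume $\gamma\le1/2$. Put

$$U_\omega=\frac{N_\omega-\ell p_\omega}{p_\omega\sqrt\ell},\qquad s_\omega^2=\operatorname{Var}U_\omega=\frac{1-p_\omega}{p_\omega},\qquad k_\omega=\frac z2(s_\omega^2-1).$$

Since $K-1=Kz/\sqrt\ell$, we have $H_K=\frac{2K}{\sqrt\ell}\sum_\omega\nu_\omega(U_\omega-k_\omega)_+$. We split this sum according to $p_\omega$.

*Indices with $p_\omega<\gamma^2$.* Dropping the index,

$$(U-k)_+=\frac{(N-\ell p-\theta)_+}{p\sqrt\ell},\qquad\theta=\frac{z\sqrt\ell\,(1-2p)}2\ge\frac{\sqrt\ell}6 .$$

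We have $(x-\theta)_+\le x^4/\theta^3$ and $\mathbb E(N-\ell p)^4\le3\ell^2p^2+\ell p$. Hence $\mathbb E(U-k)_+\le216(3p+1/\ell)=O(\gamma^2)$. By Markov's inequality, these indices contribute more than $\gamma$ to the sum with probability $O(\gamma)$.

*Indices with $p_\omega\ge\gamma^2$.* From here on, all sums and vectors range over these indices. Let

$$F(x)=\sum_\omega\nu_\omega(x_\omega-k_\omega)_+,\qquad F_\gamma(x)=\sum_\omega\nu_\omega\,\gamma\ln\big(1+e^{(x_\omega-k_\omega)/\gamma}\big),$$

so that $F\le F_\gamma\le F+\gamma$. Choose a smooth $\Psi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,z+\gamma]$, equals 1 on $[z+2\gamma,\infty)$, and satisfies $|\Psi^{(i)}|=O(\gamma^{-i})$ for $i\le3$. Then $\phi=\Psi\circ F_\gamma$ satisfies

$$\mathbf 1[F>z+2\gamma]\le\phi\le\mathbf 1[F>z].$$

Write $\|v\|=(\sum_\omega\nu_\omega|v_\omega|^3)^{1/3}$. The weights sum to at most 1, so Hölder's inequality bounds the directional derivatives by $|\partial_v^iF_\gamma|\le\gamma^{1-i}\|v\|^i$ for $i=1,2,3$. The chain rule gives $|\partial_v^3\phi|=O(\gamma^{-3}\|v\|^3)$ everywhere, independently of the dimension.

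Now $U=\ell^{-1/2}\sum_j\xi_j$, where the vectors $\xi_j=((b_\omega(S_j)-p_\omega)/p_\omega)_\omega$ are independent and centered. Let $G$ be centered Gaussian with the covariance of $\xi_1$. Since $\mathbb E|\xi_{j,\omega}|^3\le p_\omega^{-2}$ and $s_\omega\le1/\gamma$,

$$\mathbb E\|\xi_j\|^3\le\gamma^{-4},\qquad\mathbb E\|G\|^3\le2\gamma^{-3}.$$

Replace the $\xi_j$ one at a time by independent copies of $G$. At each step, the Taylor terms of order at most two have equal expectations. Summing the third-order remainders gives

$$|\mathbb E\phi(U)-\mathbb E\phi(G)|=O(\ell\cdot\ell^{-3/2}\gamma^{-7})=O(\gamma).$$

By Lemma 3,

$$\Pr[F(U)>z+2\gamma]\le\Pr[F(G)>z]+O(\gamma)\le\bar\Phi(z)+O(\gamma).$$

A union bound over the two parts of the sum completes the proof. □

## B. PROOFS DEFERRED FROM SECTION 4

### B.1 Proof of Lemma 5

For a permutation $\pi$ and $i\in\{0,\dots,n\}$, let $p_{\pi,i}=\Pr[h_\pi(C)=i]$, and let $N_{\pi,i}$ count the samples with $h_\pi(S_j)=i$. By (2),

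$$J(Y)=\mathbb E_\pi\, p_{\pi,h_\pi(Y)},\qquad \ell\widetilde J(Y)=\mathbb E_\pi N_{\pi,h_\pi(Y)}.$$

By Jensen's inequality and $e^{-x}\le(1+x)^{-1}$, the maximum in the lemma is at most $\mathbb E_\pi\max_iL_{\pi,i}$, where

$$L_{\pi,i}=(1+\lambda)^{N_{\pi,i}}(1+\lambda p_{\pi,i})^{-\ell}.$$

Fix $\pi$, drop it from the notation, and put $y_i=\ell\lambda^2p_i$. Then $\mathbb EL_i=1$ and

$$\mathbb EL_i^2=\Big(1+\frac{\lambda^2p_i(1-p_i)}{(1+\lambda p_i)^2}\Big)^\ell\le e^{y_i}.$$

For $x\ge0$ we have $(x-2)_+\le\min\{x,(x-1)^2/4\}$. Hence $\mathbb E(L_i-2)_+\le\min\{1,(e^{y_i}-1)/4\}\le y_i$. It follows that $\mathbb E\max_iL_i\le2+\sum_iy_i=2+\ell\lambda^2$. □

### B.2 Proof of Theorem 3(b)

We use distributions supported on singletons. For these, $J(\emptyset)=0$, and for non-empty $Y$ the value $J(Y)$ is the average mass of the elements of $Y$. The optimal similarity is therefore the largest mass.

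*Dependence on $\delta$.* Let $p=(1-3\alpha)\sigma$. Let $P_1$ give masses $\sigma$ and $p$ to elements 1 and 2, and let $P_2$ swap these masses. Both spread the remaining mass identically over further elements, in pieces of size at most $p$.

The similarities of any set under $P_1$ and $P_2$ sum to at most $\sigma+p<2(1-\alpha)\sigma$. So no output succeeds for both. Moreover,

$$\mathrm{KL}(P_1\|P_2)=-3\alpha\sigma\ln(1-3\alpha)\le36\,\sigma\psi(\alpha).$$

The Bretagnolle–Huber inequality [15, Lemma 2.6] says that the two error probabilities of any test between laws $P$ and $P'$ sum to at least $\frac12e^{-\mathrm{KL}(P\|P')}$. Applied to the laws of the sample, it gives $36u\ge\ln(1/(4\delta))$. Since $\delta\le1/5$, we get $u=\Omega(\ln(1/\delta))$.

*Dependence on $\sigma$.* Fix $\gamma\in(0,1]$. Let $\alpha'=(1+\gamma)\alpha\le1/2$, $p=(1-\alpha')\sigma$ and $k=\lfloor1/(2\sigma)\rfloor$.

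For $j\in[k]$, let $P_j$ give mass $\sigma$ to $j$ and mass $p$ to each other element of $[k]$. It spreads the remaining mass $w\ge1/2$ evenly over $\lceil1/p\rceil$ further elements. Let $P_0$ give mass $p$ to every element of $[k]$, and spread $w+\alpha'\sigma$ evenly over the same further elements.

Under $P_j$, a set omitting $j$ has similarity at most $p$. A set $Y$ containing $j$ has similarity at most $p+\alpha'\sigma/|Y|$. So success implies the event

$$E_j=\{\text{the output contains }j\text{ and has at most }1+1/\gamma\text{ elements}\}.$$

Under $P_j$, the log-likelihood ratio $\ln(P_j/P_0)$ of one sample is $-\ln(1-\alpha')$ with probability $\sigma$, is $-\ln(1+\alpha'\sigma/w)$ with probability $w$, and is 0 otherwise. Since $\psi(\alpha')\le\psi(\alpha)+4\gamma\alpha^2$, its mean is at most

$$\sigma\psi(\alpha')+(\alpha'\sigma)^2\le(1+8\gamma+8\sigma)\,\sigma\psi(\alpha).$$

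Its second moment is at most $4\sigma\alpha'^2+2(\alpha'\sigma)^2\le40\,\sigma\psi(\alpha)$. By Chebyshev's inequality, the log-likelihood ratio of the whole sample exceeds

$$\Lambda=(1+8\gamma+8\sigma)u+13\sqrt u$$

with probability below $1/4$. As $E_j$ has probability at least $4/5$ under $P_j$, it has probability at least $e^{-\Lambda}/2$ under $P_0$.

At most $1+1/\gamma$ of the events $E_j$ occur together. Hence $ke^{-\Lambda}/2\le1+1/\gamma$, which gives $\Lambda\ge\ln(1/\sigma)-O_\gamma(1)$. Choosing first $\gamma$ and then $\sigma_\eta$ small enough yields $u\ge(1-\eta)\ln(1/\sigma)$ for $\sigma\le\sigma_\eta$.

For $\sigma>\sigma_{1/2}$, the term $\ln(1/\sigma)$ is bounded. The two estimates together therefore give $u=\Omega(\ln(1/(\sigma\delta)))$ in the whole range. □
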